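# The Optimal Rate of Noise Injection for Convex Losses: A One-Dimensional Wasserstein Law

Claude

*Autonomous unpublished manuscript*

## Abstract

Training with weight noise replaces a loss $f$ on $\mathbb R^d$ by $F(W)=\mathbb E f(W+U)$. Standard analyses treat the injected noise as generic gradient noise and give an error of order $1/\sqrt N$ after $N$ gradient queries. We determine the optimal rate for convex losses with exact gradients. Suppose $f$ is $L$-smooth, and the coordinates of $U$ are independent draws from a symmetric law $\mu$ with variance $\sigma^2$ and sub-exponential tails. On the ball of radius $\sigma\sqrt d$, and for $d\ge N$, the minimax error over all randomized algorithms equals $L\,d\,\mathbb E\,\mathsf W_2^2(\mu_N,\mu)$ up to powers of $\log N$. Here $\mu_N$ is the empirical measure of $N$ *scalar* samples, and $\mathsf W_2$ is the Wasserstein distance. The optimal rate is therefore $1/N$ for Gaussian, Laplace and uniform noise, without strong convexity. It is $1/\sqrt N$ for any fixed binomial noise, and every exponent in between occurs.

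An optimal algorithm draws two-point perturbations once, freezes them, and runs an accelerated finite-sum method. We also treat Gaussian smoothing of nonsmooth, $G$-Lipschitz convex losses on a ball of radius $R\ge\sigma$. Once $N$ exceeds $d$ by a logarithmic factor, and as long as $d\gtrsim\log^3N$, the minimax error is $\min\{GR/\sqrt N,\ dG\sigma/N\}$ up to logarithms.

## 1 Introduction

Perturbing the weights during training is a long-standing way to favor flat minima. Given a loss $f:\mathbb R^d\to\mathbb R$ and a symmetric distribution $\mathcal P$, one minimizes

$$F(W)=\mathbb E_{U\sim\mathcal P}\,f(W+U).\tag{1}$$

For small isotropic noise, $F-f$ is approximately a multiple of the Hessian trace. Zhang, Li and Ju (2024) use this fact to design noise stability optimization (NSO), which averages the gradients at $W+U$ and $W-U$. They prove a $1/\sqrt N$ rate for $\|\nabla F\|^2$ and ask whether acceleration or other recent optimization tools can give faster noise injection algorithms.

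Their analysis leaves the cost of the injected noise undetermined. The upper bound involves $\mathcal P$ only through $\mathbb E\|U\|^2$. The lower bound applies to their update rule and is driven by noise in the gradient oracle, so it vanishes when gradients are exact. For convex losses, accelerated stochastic methods and randomized smoothing also give $1/\sqrt N$ (Lan, 2012; Duchi et al., 2012). That rate is optimal for a general stochastic oracle. However, (1) is a special stochastic problem, because every sample function is a translate of the same loss.

We show that this structure changes the optimal rate. Let $\mathcal P=\mu^{\otimes d}$, let $\mu_N$ be the empirical measure of $N$ independent samples from $\mu$, and define

$$w_N=\mathbb E\,\mathsf W_2^2(\mu_N,\mu).\tag{2}$$

Our main result (Theorem 3.1) is that the minimax error for $L$-smooth convex losses is $Ld\,w_N$, up to powers of $\log N$. It holds for every symmetric sub-exponential $\mu$, when the search radius equals the root-mean-square length of the noise and $d\ge N$. We also give bounds for larger radii and budgets. Table 1 lists the main cases.

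**Table 1.** Error after $N$ exact queries to a convex loss, up to logarithms. The first three rows take radius $R=\sigma\sqrt d$ and $d\ge N$. The last takes $R\ge\sigma$, $N\gtrsim d\log(RN/\sigma)$ and $d\gtrsim\log^3N$.

| Loss | Noise | Earlier upper bound | Minimax error |
|---|---|---|---|
| $L$-smooth | symmetric, sub-exponential | $Ld\sigma^2/\sqrt N$ | $Ld\,w_N$ |
| $L$-smooth | Gaussian, Laplace, uniform | $Ld\sigma^2/\sqrt N$ | $Ld\sigma^2/N$ |
| $L$-smooth | random signs, fixed binomial | $Ld\sigma^2/\sqrt N$ | $Ld\sigma^2/\sqrt N$ |
| $G$-Lipschitz | Gaussian | $GR/\sqrt N$ | $\min\{GR/\sqrt N,\ dG\sigma/N\}$ |

The paper makes three contributions.

1. We give algorithms for smooth convex losses whose error is governed by $w_N$. For the usual continuous noise laws, they answer the acceleration question with a quadratic improvement.
2. We prove a matching lower bound for each noise law. It covers all randomized algorithms, including those that use quadrature or importance sampling instead of sampling from $\mathcal P$.
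3. We show that for Gaussian noise, the $1/N$ rate does not need smoothness of the loss.

**Organization:** Section 2 describes the algorithms and the inequality behind them. Section 3 gives the convergence rates for smooth losses, and Section 4 treats nonsmooth losses. Sections 5 and 6 discuss related work and limitations. All proofs are in Appendices A–C.

## 2 Our Approach

Let $\mathcal B$ be the Euclidean ball of radius $R$ centered at the origin. Let $W^\star$ minimize $F$ on $\mathcal B$, and write $F^\star=F(W^\star)$. We call $f$ *$L$-smooth* if $\nabla f$ is $L$-Lipschitz on $\mathbb R^d$.

**Assumption 2.1.** We have $\mathcal P=\mu^{\otimes d}$, where $\mu$ is symmetric about zero, has variance $\sigma^2>0$, and satisfies $\mu(|x|>t\sigma)\le2e^{-t/A}$ for all $t>0$.

Put $\rho=\sigma\sqrt d$. The letter $C$ denotes constants that depend only on $A$. We write $X\lessapprox Y$ if $X\le CY\log^cN$ for an absolute constant $c$. Comparing the means of $\mu_N$ and $\mu$ shows that $w_N\ge\sigma^2/N$.

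### 2.1 A Motivating Calculation

If $f$ is convex and $L$-smooth, then for all $x,y,v$,

$$\langle\nabla f(x),v\rangle\le f(y+v)-f(y)+\tfrac L2\|x-y\|^2 .$$

Suppose $\hat W$ minimizes the objective built from a different noise law $\mathcal P'$. Couple $U\sim\mathcal P$ and $U'\sim\mathcal P'$ optimally, and take $x=\hat W+U'$, $y=\hat W+U$ and $v=W^\star-\hat W$. The left side has nonnegative mean, so

$$F(\hat W)-F^\star\le\tfrac L2\,\mathsf W_2^2(\mathcal P',\mathcal P).$$

This bound needs no strong convexity. It is too weak to apply directly to an empirical measure, since approximating $\mathcal P$ in $\mathsf W_2$ takes a number of samples exponential in $d$. We will show that the optimization error behaves as if each of the $d$ coordinates could be approximated separately.

### 2.2 Description of the Algorithms

Both algorithms use the two-point perturbation of NSO. They sample from a symmetric law $\bar{\mathcal P}$, which is either $\mathcal P$ or a clipped version of it.

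**Algorithm 1 (frozen noise).**

1. Draw $U_1,\dots,U_k$ independently from $\bar{\mathcal P}$, once.
2. Define $F_k(W)=\frac1{2k}\sum_{j=1}^k\big[f(W+U_j)+f(W-U_j)\big]$.
3. Return an approximate minimizer of $F_k$ on $\mathcal B$, computed by the accelerated finite-sum method Katyusha (Allen-Zhu, 2018).

**Algorithm 2 (fresh noise with cutting planes).** Start with $K_0=\mathcal B$. For $t=1,\dots,T$:

1. Let $W_t$ be the centroid of $K_{t-1}$.
2. Draw $k$ fresh samples $U_j\sim\bar{\mathcal P}$, and set $g_t=\frac1{2k}\sum_j[\nabla f(W_t+U_j)+\nabla f(W_t-U_j)]$.
3. Set $K_t=K_{t-1}\cap\{W:\langle g_t,W_t-W\rangle\ge0\}$.

Return $\sum_t\lambda_tW_t$, where the probability vector $\lambda$ minimizes $\max_{W\in\mathcal B}\sum_t\lambda_t\langle g_t,W_t-W\rangle$.

### 2.3 Error Guarantee and Proof Sketch

The analysis rests on one inequality with parameters $\nu>0$ and $\delta\ge0$. For all $W,v\in\mathbb R^d$,

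$$\nu\log\mathbb E_{U\sim\bar{\mathcal P}}\exp\Big(\frac2\nu\big[f(W+U+\tfrac v2)-f(W+U)\big]\Big)\le F(W+v)-F(W)+\delta.\tag{3}$$

In words, a step that decreases $F$ by much more than $\nu+\delta$ is exponentially unlikely to look like an ascent step on a sample.

**Theorem 2.2.** Suppose Assumption 2.1 holds, $N\ge2$, and $f$ is convex and $L$-smooth. Let $\bar{\mathcal P}$ be obtained from $\mathcal P$ by clipping each coordinate at a suitable level of order $\sigma\log N$. Then (3) holds with

$$\nu=L\tau N,\qquad\delta=L\tau d,\qquad\text{where }\tau=Cw_N\log^3N.$$

**Proposition 2.3.** Suppose $f$ is convex and (3) holds.

(a) Let $f$ be $L$-smooth, and let $0<\varepsilon\le R$. The function $F_k$ of Algorithm 1 satisfies

$$\mathbb E\sup_{W\in\mathcal B}\Big[F(W)-F^\star-2\big(F_k(W)-\min_{\mathcal B}F_k\big)\Big]\le\delta+\frac{\nu d}k\log\frac{3R}\varepsilon+\varepsilon L(R+2\rho).$$

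(b) Let $M=\sup_{W\in\mathcal B}\mathbb E_{U\sim\bar{\mathcal P}}\|\nabla f(W+U)\|$. The output $\hat W$ of Algorithm 2 satisfies

$$\mathbb EF(\hat W)-F^\star\le\delta+\frac{\nu\log T}k+2RMTe^{-T/(3d)}.$$

**Proof Sketch:** Write quantile levels as $\sin^2\theta$. Sampling $N$ points moves the quantiles of $\mu$ by about $N^{-1/2}$ in the variable $\theta$. A change of measure with relative entropy $1/N$ moves them by at most the same amount. This gives a transport–entropy inequality for $\mu$ with an additive error, and both of its constants are controlled by $w_N$. The inequality extends to product measures, and its dual form, combined with the calculation of Section 2.1, is (3). Proposition 2.3 follows by a union bound over a net or over the iterates. See Appendix A.

## 3 Convergence Rates

An algorithm knows $\mu$, $R$ and the class of losses. It makes at most $N$ adaptive queries anywhere in $\mathbb R^d$, receives the exact value and gradient of $f$ at each, and outputs $\hat W\in\mathcal B$. Define

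$$\mathcal E_N=\inf_{\text{randomized algorithms}}\ \sup_f\ \big[\mathbb EF(\hat W)-F^\star\big].$$

In this section, the supremum runs over convex $L$-smooth losses.

**Theorem 3.1.** Suppose Assumption 2.1 holds and $N\ge C$. Put $\kappa=1+R/\rho$.

(a) If $N\ge C\kappa\log N$, then $\mathcal E_N\le C\kappa\,Ld\,w_N\log^5N$.

(b) If $N\ge Cd\log(\kappa N)$, then $\mathcal E_N\le C\,Ld\,w_N\log^5(\kappa N)$.

(c) If $R\ge\rho$ and $d\ge N$, then $\mathcal E_N\gtrapprox Ld\,w_N$.

(d) If $\mu$ is log-concave or has disconnected support, the condition $d\ge N$ in (c) can be replaced by $d\ge C\log^3N$. For disconnected support, the constants depend on the shape of $\mu$.

In particular, if $R=\rho$ and $d\ge N$, then $Ld\,w_N\lessapprox\mathcal E_N\lessapprox Ld\,w_N$.

Part (a) uses Algorithm 1. Part (b) uses Algorithm 2 and shows that the radius enters only logarithmically once the budget exceeds the dimension by a logarithmic factor.

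The quantity $w_N$ is studied in detail by Bobkov and Ledoux (2019). Up to logarithms and constants depending on the shape of $\mu$, it takes the following values (see also Appendix A.1).

- For log-concave laws, including Gaussian, Laplace and uniform noise, it is $\sigma^2/N$.
- For laws with disconnected support, including random signs and centered binomials with a fixed number of trials, it is $\sigma^2/\sqrt N$.
- For a density proportional to $|x|^a$ on a symmetric interval, with $a>1$, it is $\sigma^2N^{-1/2-1/(a+1)}$.

Noise laws with the same variance can therefore have polynomially different optimal rates.

**Lower bounds:** The difficulty is to hide information from an exact oracle while keeping the loss convex. We split the coordinates into blocks, each containing more than $N$ hidden signs. In a block, some coordinates steer an auxiliary variable toward a vertex of a cube. Near each vertex, one hidden sign determines the slope of the loss in another coordinate. Minimizing out the auxiliary variable gives a smooth convex function, and each query reveals at most one sign per block.

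The slope of $F$ averages all the signs, so it stays uncertain after $N$ queries. The cost of this uncertainty is larger when $F$ is flatter. We therefore place the curvature needed for steering where $\mu$ has little mass. These same low-mass intervals determine $w_N$. Appendix B gives the construction.

**Remark 3.2.** Zhang et al. (2024) report similar results with Gaussian, Laplace and uniform noise, and worse results with binomial noise. Theorem 3.1 groups the four laws in the same way. Their experiments measure the accuracy of nonconvex networks, so we do not claim that the theorem explains them.

## 4 Randomized Smoothing of Nonsmooth Losses

We now let $f$ be convex and $G$-Lipschitz, with $\mathcal P=\mathcal N(0,\sigma^2I)$. The oracle returns the value and an arbitrary subgradient. The calculation of Section 2.1 is no longer available, but (3) still holds.

**Proposition 4.1.** In this setting, (3) holds with $\bar{\mathcal P}=\mathcal P$, $\nu=4G\sigma$ and $\delta=0$.

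The proof adds the Gaussian noise in small increments. After variance $s$ has been added, the loss is $G/\sqrt s$-smooth, and this quantity is integrable at $s=0$.

**Theorem 4.2.** Let $\mathcal E_N$ be the minimax error over convex $G$-Lipschitz losses with Gaussian noise. Suppose $R\ge\sigma$ and $N\ge C$.

(a) If $d\ge CN\log N$, then $GR/\sqrt N\lessapprox\mathcal E_N\le GR/\sqrt N$.

(b) If $N\ge Cd\log(RN/\sigma)$ and $d\ge C\log^3N$, then

$$\min\Big\{\frac{GR}{\sqrt N},\frac{dG\sigma}N\Big\}\lessapprox\mathcal E_N\le\min\Big\{\frac{GR}{\sqrt N},\ \frac{C\,dG\sigma}N\log^2\frac{RN}\sigma\Big\}.$$

## 5 Discussions and Related Work

Noise injection has been analyzed as a way to find flat minima by Ahn et al. (2024), Zhang et al. (2024) and L. Zhang et al. (2025). The first and third of these target the Hessian trace and let the noise shrink with the desired accuracy. We fix the noise and minimize (1) itself. Duchi et al. (2012) use smoothing to optimize nonsmooth stochastic objectives, and their optimality claims concern a stochastic oracle. Kornowski and Shamir (2021) study the query cost of smoothing nonconvex functions.

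Rates of order $d/N$ without strong convexity are known for structured problems such as least squares (Bach and Moulines, 2013). Inequality (3) is a relative of the central condition for fast rates (van Erven et al., 2015). Deducing Proposition 2.3 from such a condition uses familiar tools. Algorithm 1 is a sample average approximation. Cutting planes with averaged stochastic gradients appear in Gladin and Zainullina (2021) and Marsden et al. (2025). The latter observe that only the error in the direction of the optimum matters, and obtain $1/\sqrt N$ rates under isotropic noise. The output rule of Algorithm 2 is the accuracy certificate of Nemirovski et al. (2010). Our contribution to the upper bounds is to prove that noise injection satisfies (3), with constants that give the optimal rate.

The transport arguments use Marton's (1996) coupling, Talagrand's (1996) Gaussian inequality and the duality of Bobkov and Götze (1999). Gozlan (2009) relates transport–entropy inequalities to empirical Wasserstein distances through large deviations. The inequality in Section 2.1 is the shifted-point oracle bound of Devolder et al. (2014). Hiding independent signs in disjoint bumps goes back to Bakhvalov's (1959) lower bounds for integration. Our construction must also keep the loss convex and adapt its curvature to $\mu$.

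## 6 Conclusion and Limitations

For smooth convex losses, in the regimes of Theorem 3.1, the cost of noise injection is set by how quickly one coordinate of the noise is approximated by its empirical measure. For Gaussian noise, the resulting $1/N$ rate extends to nonsmooth convex losses once the budget exceeds the dimension by a logarithmic factor.

**Limitations:** We assume convexity, exact gradients and independent noise coordinates. Sampling the training data adds an error that we do not analyze. When $R\gg\rho$ and $N\ll d$, our bounds for smooth losses do not match, since the upper bound carries a factor $R/\rho$. The nonsmooth result covers only Gaussian noise. We count only queries for Algorithm 2, and the powers of $\log N$ in the lower bounds are large.

## References

- K. Ahn, A. Jadbabaie, S. Sra. How to escape sharp minima with random perturbations. *ICML*, 2024.
- Z. Allen-Zhu. Katyusha: The first direct acceleration of stochastic gradient methods. *JMLR*, 2018.
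- F. Bach, E. Moulines. Non-strongly-convex smooth stochastic approximation with convergence rate $O(1/n)$. *NeurIPS*, 2013.
- N. Bakhvalov. On the approximate calculation of multiple integrals. *Vestnik MGU*, 1959.
- S. Bobkov, F. Götze. Exponential integrability and transportation cost related to logarithmic Sobolev inequalities. *J. Funct. Anal.*, 1999.
- S. Bobkov, M. Ledoux. One-dimensional empirical measures, order statistics, and Kantorovich transport distances. *Memoirs AMS*, 2019.
- O. Devolder, F. Glineur, Y. Nesterov. First-order methods of smooth convex optimization with inexact oracle. *Math. Program.*, 2014.
- J. Duchi, P. Bartlett, M. Wainwright. Randomized smoothing for stochastic optimization. *SIAM J. Optim.*, 2012.
- T. van Erven, P. Grünwald, N. Mehta, M. Reid, R. Williamson. Fast rates in statistical and online learning. *JMLR*, 2015.
- E. Gladin, K. Zainullina. Ellipsoid method for convex stochastic optimization in small dimension. *Computer Research and Modeling*, 2021.
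- N. Gozlan. A characterization of dimension free concentration in terms of transportation inequalities. *Ann. Probab.*, 2009.
- B. Grünbaum. Partitions of mass-distributions and of convex bodies by hyperplanes. *Pacific J. Math.*, 1960.
- G. Kornowski, O. Shamir. Oracle complexity in nonsmooth nonconvex optimization. arXiv:2104.06763, 2021.
- G. Lan. An optimal method for stochastic composite optimization. *Math. Program.*, 2012.
- A. Marsden, L. O'Carroll, A. Sidford, C. Zhang. Isotropic noise in stochastic and quantum convex optimization. arXiv:2510.20745, 2025.
- K. Marton. Bounding $\bar d$-distance by informational divergence. *Ann. Probab.*, 1996.
- A. Nemirovski, S. Onn, U. Rothblum. Accuracy certificates for computational problems with convex structure. *Math. Oper. Res.*, 2010.
- M. Talagrand. Transportation cost for Gaussian and other product measures. *GAFA*, 1996.
- H. R. Zhang, D. Li, H. Ju. Noise stability optimization for finding flat minima: A Hessian-based regularization approach. *TMLR*, 2024. arXiv:2306.08553.
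- L. Zhang, B. Li, K. Thekumparampil, S. Oh, M. Muehlebach, N. He. Zeroth-order optimization finds flat minima. arXiv:2506.05454, 2025.

## A Omitted Proofs from Section 2

In Appendices A and B, we rescale so that $\sigma=1$. Set

$$q=\lceil\log_2(16N)\rceil,\qquad m=2^q,\qquad\Lambda=Cq.$$

Let $\bar U$ be a scalar $U\sim\mu$ clipped to $[-\Lambda,\Lambda]$, let $\bar\mu$ be its law, and let $\bar{\mathcal P}=\bar\mu^{\otimes d}$. By the tail bound, we can choose the constant in $\Lambda$ so that

$$\Lambda\ge q+2,\qquad\mathbb E(U-\bar U)^2\le\frac1N,\qquad m\Pr(|U|>\Lambda-2)\le\frac1{10m^2}.\tag{4}$$

### A.1 A one-dimensional transport inequality

Write $\vartheta(u)=\arcsin\sqrt u$. For $0<\theta<\pi/2$, let $Q(\theta)$ be the quantile of $\bar\mu$ at level $\sin^2\theta$. Set $Q=-\Lambda$ for $\theta\le0$ and $Q=\Lambda$ for $\theta\ge\pi/2$.

Let $n=\lceil\sqrt N\rceil$, $\theta_j=j\pi/(4n)$ and $u_j=\sin^2\theta_j$. For $1\le j\le2n$, define

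$$\Delta_j=Q(\theta_j)-Q(\theta_{j-1}),\qquad c_j=\min(j,2n+1-j),\qquad S=\frac1{n^2}\sum_{j=1}^{2n}c_j\Delta_j^2.$$

We call $(u_{j-1},u_j]$ the $j$-th cell. The identity $u_j-u_{j-1}=\sin\theta_1\sin((2c_j-1)\theta_1)$ gives

$$\frac{c_j}{4n^2}\le u_j-u_{j-1}\le\frac{2c_j}{n^2}.\tag{5}$$

For a law $\mu'$, put $\operatorname{ang}(\mu')=\sup_x|\vartheta(\mu'(-\infty,x])-\vartheta(\bar\mu(-\infty,x])|$. Relative entropy dominates the Rényi divergence of order $1/2$, so

$$\mathrm{KL}(\mathrm{Ber}(u')\,\|\,\mathrm{Ber}(u))\ge-2\log\cos(\vartheta(u')-\vartheta(u))\ge(\vartheta(u')-\vartheta(u))^2.\tag{6}$$

By data processing, $\operatorname{ang}(\mu')^2\le\mathrm{KL}(\mu'\|\bar\mu)$.

**Lemma A.1.**

(i) Every law $\mu'$ on $[-\Lambda,\Lambda]$ satisfies $\mathsf W_2^2(\mu',\bar\mu)\le CS\log N\,(1+N\operatorname{ang}(\mu')^2)$.

(ii) $w_N\le C(S\log^2N+1/N)$.

(iii) $S\le Cw_N\log^2N$.

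*Proof.* (i) Let $r=\lceil\operatorname{ang}(\mu')/\theta_1\rceil$. The quantile of $\mu'$ at level $\sin^2\theta$ lies between $Q(\theta-r\theta_1)$ and $Q(\theta+r\theta_1)$. On cell $j$, the two quantile functions therefore differ by at most $\sum_{|i-j|\le r}\Delta_i$. On the line, $\mathsf W_2$ is the $L^2$ distance between quantile functions. By (5) and Cauchy–Schwarz,

$$\mathsf W_2^2(\mu',\bar\mu)\le\frac2{n^2}\sum_j\Big(\sum_{|i-j|\le r}c_i\Delta_i^2\Big)\Big(\sum_{|i-j|\le r}\frac{c_j}{c_i}\Big).$$

Since $c_j\le c_i+r$, the last factor is at most $2r+1+r\sum_i1/c_i\le C(r+1)\log N$. The total is at most $C(r+1)^2S\log N$, which proves (i).

(ii) Generate the samples by applying the quantile function to independent uniform variables, whose empirical distribution function we call $H$. Let $\bar\mu_N$ be the empirical measure of the clipped samples. By monotonicity,

$$\operatorname{ang}(\bar\mu_N)\le\theta_1+\max_j|\vartheta(H(u_j))-\theta_j|.$$

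By Chernoff's bound and (6), each term in the maximum exceeds $t$ with probability at most $2e^{-Nt^2}$. Hence $\mathbb E\operatorname{ang}(\bar\mu_N)^2\le C\log N/N$. Now apply (i) and use $w_N\le3\,\mathbb E\mathsf W_2^2(\bar\mu_N,\bar\mu)+6/N$, which follows from (4).

(iii) Let $c_j\ge3$. If $H(u_{j-1})\ge u_{j+1}$, the quantile functions of $\bar\mu_N$ and $\bar\mu$ differ by at least $\Delta_j$ throughout cell $j+1$. The binomial variable $NH(u_{j-1})$ has standard deviation of order $c_j$, and $N(u_{j+1}-u_{j-1})\le Cc_j$. By the Berry–Esseen theorem, the event has probability at least $1/C$ once $c_j$ exceeds an absolute constant.

The remaining indices contribute at most $C\Lambda^2/N$ to $S$. By (5),

$$S\le C\,\mathbb E\mathsf W_2^2(\bar\mu_N,\bar\mu)+C\Lambda^2/N.$$

Clipping does not increase $\mathsf W_2$, and $w_N\ge1/N$. This proves (iii). ∎

**Examples.** Since $\sum_j\Delta_j=2\Lambda$, we always have $S\le4\Lambda^2/n$, and so $w_N\lessapprox N^{-1/2}$. A gap in the support gives one index with $\Delta_j$ of constant order and $c_j$ of order $n$, so this estimate is then tight.

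For a density proportional to $|x|^a$, the $i$-th increment from the middle is $O(n^{-1/(a+1)}i^{-a/(a+1)})$, apart from the two end cells. This order is attained at $i=1$. For $a>1$, it follows that $S$ has order $N^{-1/2-1/(a+1)}$.

For log-concave $\mu$, Bobkov and Ledoux (2019, Section 6) prove that $w_N\le C\log N/N$.

### A.2 Proof of Theorem 2.2

**Lemma A.2.** If $h$ is convex and $L$-smooth, and $0<\theta<1$, then for all $x,y,v$,

$$\frac{h(x+\theta v)-h(x)}\theta\le h(y+v)-h(y)+\frac{L\|x-y\|^2}{2(1-\theta)}.$$

*Proof.* Define $y'$ by $x=\theta y+(1-\theta)y'$. Convexity and smoothness give

$$h(x+\theta v)\le\theta h(y+v)+(1-\theta)h(y'),$$

$$h(x)\ge\theta h(y)+(1-\theta)h(y')-\tfrac L2\theta(1-\theta)\|y-y'\|^2.$$

Subtract, and use $\|y-y'\|=\|x-y\|/(1-\theta)$. ∎

**Lemma A.3 (Bobkov–Götze duality).** Suppose $\mathsf W_2^2(\pi,\mathcal P)\le a+c\,\mathrm{KL}(\pi\|\bar{\mathcal P})$ for all laws $\pi$. Let $\psi$ and $\phi$ have at most linear growth, and suppose $\psi(x)\le\phi(y)+\gamma\|x-y\|^2$ for all $x,y$. Then

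$$\gamma c\log\mathbb E_{\bar{\mathcal P}}e^{\psi/(\gamma c)}\le\mathbb E_{\mathcal P}\phi+\gamma a.$$

*Proof.* Integrating over an optimal coupling gives $\mathbb E_\pi\psi-\gamma c\,\mathrm{KL}(\pi\|\bar{\mathcal P})\le\mathbb E_{\mathcal P}\phi+\gamma a$. Take the supremum over $\pi$ and use the Gibbs variational principle. ∎

*Proof of Theorem 2.2.* Lemma A.1, together with (4) and (6), gives

$$\mathsf W_2^2(\mu',\mu)\le\tau\big(1+N\,\mathrm{KL}(\mu'\|\bar\mu)\big)\quad\text{for all }\mu'.$$

Given a law $\pi$ on $\mathbb R^d$, couple the conditional law of each coordinate, given the preceding ones, optimally with $\mu$. This couples $\pi$ with $\mathcal P$. The chain rule for relative entropy yields

$$\mathsf W_2^2(\pi,\mathcal P)\le\tau d+\tau N\,\mathrm{KL}(\pi\|\bar{\mathcal P}).$$

Apply Lemma A.2 to $h=f(W+\cdot)$ with $\theta=1/2$, and then Lemma A.3 with $\gamma=L$. ∎

### A.3 Proof of Proposition 2.3

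By symmetry of $\bar{\mathcal P}$ and convexity of the exponential, (3) remains true when $f(\cdot+U)$ is replaced by its two-point average. We also use the following consequence of Jensen's inequality: if $\mathbb Ee^{kZ_i/\nu}\le1$ for $i=1,\dots,J$, then $\mathbb E\max_iZ_i\le(\nu/k)\log J$.

(a) Define

$$Z(W)=F(W)-F^\star-2\big[F_k(W)-F_k(\tfrac{W+W^\star}2)\big]-\delta.$$

By (3) with $v=W^\star-W$ and independence, $\mathbb Ee^{kZ(W)/\nu}\le1$. On $\mathcal B$,

$$\|\nabla Z(W)\|\le\|\nabla F(W)-\nabla F_k(W)\|+LR\le L\Big(\rho+\frac1k\sum_j\|U_j\|+R\Big).$$

The right side has mean at most $L(R+2\rho)$. Take the maximum of $Z$ over an $\varepsilon$-net of $\mathcal B$ with at most $(3R/\varepsilon)^d$ points. The claim follows because $F_k(\frac{W+W^\star}2)\ge\min_{\mathcal B}F_k$.

(b) Convexity gives $\langle\nabla f(x),v\rangle\le2[f(x+v/2)-f(x)]$. By (3), conditionally on the past, the variable

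$$Z_t=F(W_t)-F^\star-\langle g_t,W_t-W^\star\rangle-\delta$$

satisfies $\mathbb Ee^{kZ_t/\nu}\le1$. Let $\epsilon_\star=\max_{W\in\mathcal B}\min_t\langle g_t,W_t-W\rangle$. By the minimax theorem and convexity of $F$,

$$F(\hat W)-F^\star\le\delta+\max_tZ_t+\epsilon_\star.$$

Suppose $\epsilon_\star>0$, so that every $g_t$ is nonzero. Let $W'$ attain the maximum, and put $B=2R\max_t\|g_t\|\ge\epsilon_\star$. The ball $W'+(\epsilon_\star/B)(\mathcal B-W')$ is contained in $K_T$.

A halfspace whose boundary passes through the centroid of a convex body contains at most a fraction $1-1/e$ of its volume (Grünbaum, 1960). Hence $(\epsilon_\star/B)^d\le(1-1/e)^T$, and $\epsilon_\star\le Be^{-T/(3d)}$. Finally, $\mathbb EB\le2RMT$. ∎

## B Omitted Proofs from Section 3

### B.1 Proof of the upper bounds

We use Theorem 2.2 and the fact that $L\rho^2/N\le Ld\,w_N$.

*Part (a).* We use Theorem 2.1 of Allen-Zhu (2018). For an average of $k$ convex $L$-smooth functions plus a known $\lambda$-strongly convex term, Katyusha reduces an initial gap $\Gamma$ to $\epsilon$ in expectation with

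$$O\big((k+\sqrt{kL/\lambda})\log(2+\Gamma/\epsilon)\big)$$

component gradients.

Take $\epsilon=L\rho^2/k$ and $\lambda=\epsilon/R^2$. The known term is $\frac\lambda2\|W\|^2$ plus the indicator of $\mathcal B$. One proximal gradient step from the origin ensures $\Gamma\le LR^2/2$. We obtain $\mathbb E[F_k(\hat W)-\min_{\mathcal B}F_k]\le2\epsilon$ with $O(k\kappa\log(2+k\kappa^2))$ queries.

This fits the budget for some $k\ge1$ of order $N/(\kappa\log N)$. Proposition 2.3(a) with $\varepsilon=R/N^3$ then bounds the error by $C\kappa L\tau d\log^2N$.

*Part (b).* First query $g=\nabla f(0)$. Suppose $\|g\|\ge LR\kappa^2N$, and output $W_0=-Rg/\|g\|$. For $W\in\mathcal B$ we have $\langle g,W_0-W\rangle\le-\|g\|\|W-W_0\|^2/(2R)$. Also $\|\nabla F(W_0)-g\|\le L\kappa\rho$. Therefore

$$F(W_0)-F^\star\le\langle\nabla F(W_0),W_0-W^\star\rangle\le\frac{R(L\kappa\rho)^2}{2\|g\|}\le\frac{L\rho^2}N.$$

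Otherwise, $RM\le2L\rho^2\kappa^4N$. Run Algorithm 2 with $T$ a sufficiently large constant multiple of $d\log(\kappa N)$ and $k=\lfloor(N-1)/(2T)\rfloor$. The last term in Proposition 2.3(b) is at most $L\rho^2/N$. The other two sum to at most $CL\tau d\log^2(\kappa N)$. ∎

### B.2 The hard instance

A *bottleneck* with parameters $(D,\eta,\zeta,u)$ is a finite union $Z$ of compact intervals of total length $D$ such that $0<D,\eta\le\Lambda$ and

$$\mu(Z+[-\eta,\eta])\le\zeta,\qquad\mu(-\infty,\min Z]\ge\tfrac12,\qquad\mu[\max Z,\infty)\ge u>0.$$

Division by $\zeta=0$ is read as $+\infty$.

**Lemma B.1.** Fix a bottleneck, a power of two $p\le m$, and $\chi\in[\sqrt{p/m},1]$. Set

$$r=\lceil64q^2/u\rceil,\qquad a=\min\Big\{\eta,\frac{\chi D}{32qr\zeta}\Big\},\qquad\beta=\frac{aD}{16\Lambda}.$$

There are convex functions $f_b$ on $\mathbb R^{p+2qr}$ and points $W_b$, indexed by $b\in\{\pm1\}^m$, with the following properties. Each $f_b$ is $\Lambda$-smooth and $(7\beta+2D\sqrt{2qr})$-Lipschitz, and $\|W_b\|\le p/(\chi\sqrt m)$. Let $F_b$ be the objective (1) for $f_b$. For uniformly random $b$, every algorithm with $N$ queries and bounded output satisfies

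$$\mathbb E[F_b(\hat W)-F_b(W_b)]\ge\frac{\beta p}{64\chi m}\gtrapprox\frac{Dp}N\min\Big\{\frac\eta\chi,\frac{Du}\zeta\Big\}.\tag{7}$$

*Proof.* **Step 1: construction.** Write $W=(x,y)$ with $x\in\mathbb R^p$. The vector $y$ has coordinates $y_{lj}$ and $y'_{lj}$, for $l\le q$ and $j\le r$. Index the bits of $b$ by vertices $s\in\{\pm1\}^q$. Fix a map $s\mapsto i(s)\in\{1,\dots,p\}$ that takes each value $m/p$ times.

Let $\omega$ be the convex $C^1$ function that vanishes to the left of $Z$ and has $\omega''=\mathbf 1_Z$ almost everywhere. Let $\mathsf h$ vanish on $(-\infty,0]$ and have $\mathsf h'(t)=\min(t,1)$ for $t\ge0$. Put

$$\ell(x)=\Lambda+\mathsf h\big(\operatorname{dist}(x,[1-\Lambda,\Lambda-1]^p)\big).$$

Up to the constant, $\ell$ is the Moreau envelope of a distance function. So it is convex, $1$-smooth and $1$-Lipschitz. It also satisfies $\ell(x)\ge\|x\|_\infty$.

For $z\in[-1,1]^q$, define

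$$V_l(z_l)=\sum_{j=1}^r\big[\omega(y_{lj}-az_l)+\omega(y'_{lj}+az_l)\big],\qquad V(z)=\sum_{l=1}^qV_l(z_l),$$

$$B_s(x,z)=b_sx_{i(s)}-\ell(x)+4\Lambda(1-2\|z-s\|_1),$$

$$\varphi_b(x,y)=\min_{z\in[-1,1]^q}\Big\{V(z)+\beta\ell(x)+\beta\sum_s\mathsf h(B_s(x,z))\Big\}.\tag{8}$$

On the cube, $\|z-s\|_1=q-\langle s,z\rangle$ is affine in $z$. The bump $\mathsf h(B_s)$ vanishes unless $\|z-s\|_1<1/2$, so at most one bump is nonzero. Thus

$$\ell+\sum_s\mathsf h(B_s)=\max_s\big[\ell+\mathsf h(B_s)\big].$$

Each term on the right is convex in $(x,z)$, because $(t,t')\mapsto t+\mathsf h(t'-t)$ is convex and nondecreasing in $t$. The objective in (8) is therefore jointly convex, and $\varphi_b$ is convex.

For fixed $z$, the objective is the sum of a $1$-smooth, $D\sqrt{2qr}$-Lipschitz function of $y$ and a $5\beta$-smooth, $\beta$-Lipschitz function of $x$. Taking a minimum preserves Lipschitz bounds and semiconcavity. Since $\varphi_b$ is convex, it inherits the smoothness bounds as well. Its gradient is the $(x,y)$-gradient of the objective at any minimizer $z$.

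**Step 2: a query reveals at most one bit.** Given $y$, choose a minimizer $z^0$ of $V$ and a vertex $s=s(y)$ nearest to it in $\ell_1$. Neither choice depends on $x$ or $b$.

If $\|z^0-s\|_1\ge1/2$, then $z^0$ also solves (8), and all bumps vanish there. Otherwise, consider any $z$ with $\|z-s\|_1>1/2$. The segment from $z^0$ to $z$ contains a point at distance exactly $1/2$ from $s$. At that point all bumps vanish, and $V$ is at most $V(z)$. So (8) can be restricted to $\|z-s\|_1\le1/2$, where only the bump at $s$ is present.

In both cases, the value and gradient of $\varphi_b$ are determined by $b_{s(y)}$. The same argument shows that

$$\varphi_b=\min V+\beta\ell+\sum_s\Omega_s,\qquad\Omega_s=\min_z\big[V+\beta\mathsf h(B_s)\big]-\min V,$$

where $\Omega_s(\cdot,y)\equiv0$ for $s\ne s(y)$.

**Step 3: the slope at the origin.** Let $(X,Y)$ be the noise, and let $\Phi_b(x,y)=\mathbb E\varphi_b(x+X,y+Y)$. The law of $X$ and the function $\ell$ are invariant under permutations and sign changes of the coordinates. Exchanging $y_{l\cdot}$ with $y'_{l\cdot}$ reflects $z_l$. It follows that $\Phi_b(0,y)$ does not depend on $b$, and that

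$$\nabla_x\Phi_b(0)=\gamma\bar b,\qquad\bar b=\frac1m\sum_sb_se_{i(s)},$$

for a number $\gamma$ independent of $b$. Explicitly,

$$\gamma=\beta\,\mathbb E\big[\mathsf h'(B_s)\,(1-b_s\partial_{i(s)}\ell(X))\big],$$

where $s=s(Y)$ and $B_s$ is evaluated at the minimizer. The integrand lies in $[0,2]$. We claim that

$$\beta/2\le\gamma\le2\beta.\tag{9}$$

Let $\Sigma_l=\sum_j[\omega'(Y_{lj})-\omega'(Y'_{lj})]$, so that $V_l'(0)=-a\Sigma_l$. The summands are independent and symmetric, and each has absolute value $D$ with probability at least $u$. Let $J$ count the summands of absolute value $D$.

Condition on all absolute values and on the signs of the other summands. Then $\Sigma_l/D$ is a shifted simple random walk with $J$ steps. Its atoms are two apart and have mass at most $(J+1)^{-1/2}$. Since $J$ is binomial,

$$\Pr(|\Sigma_l|<D)\le\big(\mathbb E(J+1)^{-1}\big)^{1/2}\le(ru)^{-1/2}\le\frac1{8q}.$$

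Let $K$ count the coordinates of $Y$ in $Z+[-\eta,\eta]$. Then $V_l''\le a^2K$ on $[-1,1]$, and

$$a\,\mathbb EK\le2aqr\zeta\le\chi D/16.\tag{10}$$

By (4), (10) and a union bound, the following all hold with probability at least $1/2$:

$$\|X\|_\infty\le\Lambda-2,\qquad aK\le D/2,\qquad|\Sigma_l|\ge D\ \text{ for every }l.$$

On this event, each $V_l$ decreases toward $\operatorname{sign}\Sigma_l$ at rate at least $aD/2=8\Lambda\beta$. The bump term in (8) is $8\Lambda\beta$-Lipschitz in $z$ for the $\ell_1$ norm. So the vertex $s(Y)=\operatorname{sign}\Sigma$ solves (8). There $B_s\ge2\Lambda$ and $\nabla\ell(X)=0$, so the integrand equals one. This proves (9).

**Step 4: the curvature is small.** We show that for $\|x\|_\infty\le1$,

$$\Phi_b(x,0)\le\Phi_b(0)+\gamma\langle\bar b,x\rangle+\tfrac12\beta\chi\|x\|_\infty^2.\tag{11}$$

Suppose first that $\|X\|_\infty\le\Lambda-2$, so that $\ell=\Lambda$ between $X$ and $X+x$. Let $s=s(Y)$, let $z$ be the minimizer at $(X,Y)$ from Step 2, and put $t=b_sx_{i(s)}$. We bound the first-order Taylor remainder of $\varphi_b$ by choosing a feasible point in (8) at $(X+x,Y)$.

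- If $\|z-s\|_1\ge1/2$, keep $z$. All bumps stay zero, so the remainder is at most zero.
- If $\|z-s\|_1\le1/8$, keep $z$. Here $B_s\ge\Lambda\ge2$, so $\mathsf h$ is affine between $B_s$ and $B_s+t$. The remainder is again at most zero.
- Otherwise, some $l$ has $1/(8q)<|z_l-s_l|<1/2$. Optimality in this coordinate gives $V_l'(z_l)=-8\Lambda s_l\beta\mathsf h'(B_s)$. Replace $z_l$ by $z_l-s_lt/(8\Lambda)$, which is feasible because $\Lambda\ge q$. This keeps $B_s$ unchanged and the other bumps zero. The first-order change of $V$ is $\beta\mathsf h'(B_s)t=\langle\nabla_x\varphi_b,x\rangle$. So the remainder is at most $a^2Kt^2/(128\Lambda^2)$.

If $\|X\|_\infty>\Lambda-2$, smoothness bounds the remainder by $\frac52\beta p\|x\|_\infty^2$. By (10), $a^2\mathbb EK\le\chi\Lambda\beta$. Using (4), the expected remainder is at most

$$\Big(\frac{\beta\chi}{128}+\frac\beta{4m}\Big)\|x\|_\infty^2.$$

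This proves (11), since $\chi\ge1/m$.

**Step 5: the loss and the error.** Put $\varrho=6\sqrt p/\chi$, and define

$$f_b(x,y)=\varphi_b(x,y)-\langle\nabla_y\Phi_b(0),y\rangle+\Psi(x),\qquad\Psi(x)=\frac{\beta\chi\varrho^2}p\,\mathsf h(\|x\|/\varrho).$$

The added terms do not depend on $b$. The function $\Psi$ is convex, $(\beta\chi/p)$-smooth and $6\beta$-Lipschitz. Since $\beta\le\Lambda/16$, the stated regularity of $f_b$ follows. Note also that $F_b(0)$ does not depend on $b$.

Khintchine's inequality gives $\mathbb E\|\bar b\|_1\ge\sqrt{p/(2m)}$. Take

$$W_b=(-t\operatorname{sign}\bar b,\ 0),\qquad t=\frac\gamma{2\beta\chi}\sqrt{\frac p{2m}}\le\frac1\chi\sqrt{\frac pm}\le1.$$

Then $\|W_b\|\le p/(\chi\sqrt m)$. By (11) and the smoothness of $\Psi$,

$$\mathbb EF_b(W_b)-F_b(0)\le-\gamma t\sqrt{\frac p{2m}}+\beta\chi t^2=-\frac{\gamma^2p}{8\beta\chi m}.\tag{12}$$

Now give the algorithm the bit $b_{s(y)}$ at each query. By Step 2, this can only help it. Let $\hat b$ be the part of the sum defining $\bar b$ that comes from revealed bits. Unrevealed bits stay independent and uniform. So $\hat b$ is the conditional mean of $\bar b$ given the algorithm's information, and

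$$\mathbb E\|\hat b\|^2\le N/m^2,\qquad\|\hat b\|\le1/\sqrt p.$$

Let $\tilde\Psi(x)=\mathbb E\Psi(x+X)-\mathbb E\Psi(X)$. Convexity of $\Phi_b$ gives

$$F_b(x,y)-F_b(0)\ge\gamma\langle\bar b,x\rangle+\tilde\Psi(x).$$

The function $\tilde\Psi$ is convex and even. Since $\Pr(\|X\|\le2\sqrt p)\ge1/2$, it is $\lambda$-strongly convex on the ball of radius $4\sqrt p/\chi$, with $\lambda=\beta\chi/(2p)$. By (9), this radius is at least $\gamma\|\hat b\|/\lambda$. Hence $\gamma\langle\hat b,x\rangle+\tilde\Psi(x)\ge-\gamma^2\|\hat b\|^2/(2\lambda)$ for all $x$. Taking expectations and using $m\ge16N$,

$$\mathbb EF_b(\hat W)-F_b(0)\ge-\frac{\gamma^2pN}{\beta\chi m^2}\ge-\frac{\gamma^2p}{16\beta\chi m}.\tag{13}$$

Subtracting (12) from (13) and applying (9) proves (7). ∎

### B.3 Proof of the lower bounds

Let $d_0=p+2qr\le d$. Place independent copies of the instance on $\lfloor d/d_0\rfloor$ disjoint blocks of coordinates, add them, and multiply by $L/\Lambda$. The result is convex and $L$-smooth.

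Since $\|W_b\|^2\le p$, the concatenated comparison point has norm at most $\sqrt d\le R$. Lemma B.1 applies to each block, with the other blocks treated as internal randomness of the algorithm. Therefore

$$\mathcal E_N\gtrapprox Ld\cdot\frac p{d_0}\cdot\frac DN\min\Big\{\frac\eta\chi,\frac{Du}\zeta\Big\}.\tag{14}$$

**A bound for every law.** The tail assumption bounds the fourth moment of $\mu$. By the Paley–Zygmund inequality and symmetry, $\mu[1/2,\infty)\ge1/C$. So $Z=[1/4,1/2]$ is a bottleneck with

$$D=\tfrac14,\qquad\eta=\zeta=1,\qquad u=1/C.\tag{15}$$

With $p=\chi=1$, we have $d_0\le Cq^3$ and

$$\mathcal E_N\gtrapprox Ld/N.\tag{16}$$

*Part (d).* For log-concave laws, $w_N\lessapprox1/N$, and (16) suffices. If the support is disconnected, symmetry gives an interval in $(0,\infty)$ of zero mass with positive mass to its right. A subinterval is a bottleneck with $\zeta=0$ and with $D,\eta,u$ depending only on $\mu$. Taking $p=1$ and $\chi=m^{-1/2}$ in (14) gives $\mathcal E_N\gtrapprox Ld/\sqrt N\gtrapprox Ld\,w_N$.

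*Part (c).* By Lemma A.1(ii) and (16), it suffices to prove $\mathcal E_N\gtrapprox LdS$. The indices with $c_j\le q^2$ contribute at most $4q^2\Lambda^2/n^2\lessapprox1/N$ to $S$. If they account for half of $S$, we are done by (16).

Otherwise, group the remaining indices by their side of the median ($j\le n$ or $j>n$) and by dyadic ranges of $c_j$. For some integer $c\ge q^2$, one group with $c<c_j\le2c$ satisfies $(c/n^2)\sum\Delta_j^2\gtrapprox S$.

Sort the increments of this group in decreasing order as $\Delta_{(1)},\Delta_{(2)},\dots$. Then $\sum\Delta_j^2\le C\log N\,\max_JJ\Delta_{(J)}^2$. So there are $J$ and $\eta>0$ such that $J$ increments of the group are at least $4\eta$, and

$$cJ\eta^2/N\gtrapprox S.\tag{17}$$

In the middle of each of the corresponding open intervals $(Q(\theta_{j-1}),Q(\theta_j))$, place a closed interval of length $\eta$. Let $Z$ be their union, reflected about zero if the group lies below the median.

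By (5), each open interval has $\mu$-mass at most $4c/n^2$. The mass to the left of $Z$ is at least $1/2$. The mass to its right is at least $\sin^2(c\theta_1)\ge c^2/(4n^2)$. Also $4J\eta\le2\Lambda$. So $Z$ is a bottleneck with

$$D=J\eta,\qquad\zeta=4Jc/n^2,\qquad u=c^2/(4n^2).$$

Let $p$ be the largest power of two not exceeding $1/u$, and let $\chi=\sqrt{p/m}$. Then $p\le m$ and $\chi\le C/c$. Moreover, $d_0\le Cq^3p\le CN/q\le d$ once $N$ exceeds a constant. Finally, $\eta/\chi\ge c\eta/C$ and $Du/\zeta=c\eta/16$. By (14) and (17),

$$\mathcal E_N\gtrapprox Ld\,\frac{cJ\eta^2}N\gtrapprox LdS.$$

This completes the proof of Theorem 3.1. ∎

## C Omitted Proofs from Section 4

### C.1 Proof of Proposition 4.1

Fix $z\in\mathbb R^d$, and write $\mathsf D_ah(x)=[h(x+az)-h(x)]/a$ for $a>0$. For convex $h$, this is nondecreasing in $a$.

Suppose $h$ is convex and $L$-smooth, and let $t>0$. Lemma A.2, with $v=(a+Lt)z$ and $\theta=a/(a+Lt)$, gives

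$$\mathsf D_ah(x)\le\mathsf D_{a+Lt}h(y)+\frac{\|x-y\|^2}{2t}.$$

Talagrand's inequality states that $\mathsf W_2^2(\pi,\mathcal N(0,tI))\le2t\,\mathrm{KL}(\pi\|\mathcal N(0,tI))$ for all $\pi$. Let $\xi\sim\mathcal N(0,I)$, and write $h_t=\mathbb Eh(\cdot+\sqrt t\,\xi)$. By Lemma A.3,

$$\mathbb E\exp\big(\mathsf D_ah(x+\sqrt t\,\xi)\big)\le\exp\big(\mathsf D_{a+Lt}h_t(x)\big).\tag{18}$$

The function $f_s$ is convex and $(G/\sqrt s)$-smooth. Indeed, for a unit vector $e$, Gaussian integration by parts gives

$$e^\top\nabla^2f_s(x)e=s^{-1/2}\,\mathbb E\big[\langle\xi,e\rangle\langle\nabla f(x+\sqrt s\,\xi),e\rangle\big]\le G/\sqrt s.$$

Fix $0<s_0<\sigma^2$. Since $\int_{s_0}^{\sigma^2}G\,s^{-1/2}ds<2G\sigma$, there is a partition $s_0<\dots<s_J=\sigma^2$ with $\sum_jG(s_{j+1}-s_j)/\sqrt{s_j}\le2G\sigma$. Apply (18) successively to $f_{s_0},f_{s_1},\dots$, integrating out one independent Gaussian increment each time. This gives

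$$\mathbb E\exp\Big(\mathsf D_af_{s_0}\big(W+\sqrt{\sigma^2-s_0}\,\xi\big)\Big)\le\exp\big(\mathsf D_{a+2G\sigma}F(W)\big).$$

The exponent on the left is bounded by $G\|z\|$, so we may let $s_0\to0$. Taking $a=2G\sigma$ and $z=v/(4G\sigma)$ gives (3). ∎

### C.2 Proof of Theorem 4.2

**Upper bounds.** Projected stochastic subgradient descent from the origin, with averaging, has error at most $GR/\sqrt N$. For the other bound, run Algorithm 2 with $T=\lceil3d\log(2RN^2/\sigma)\rceil$ and $k=\lfloor N/(2T)\rfloor$. Propositions 2.3(b) and 4.1, with $M\le G$, bound the error by $CG\sigma T\log T/N$.

**Lower bounds.** Apply Lemma B.1 to a single block, with the bottleneck (15) and $\chi=1$. Let $p$ be the largest power of two not exceeding $\min\{d/2,\ m,\ R\sqrt m/\sigma\}$. The instance fits in dimension $d$ when $d\ge C\log^3N$. Its comparison point has norm at most $R/\sigma$, and its Lipschitz constant is at most $Cq^{3/2}$. Rescaling to noise level $\sigma$ and Lipschitz constant $G$ gives

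$$\mathcal E_N\gtrapprox\min\Big\{G\sigma,\ \frac{dG\sigma}N,\ \frac{GR}{\sqrt N}\Big\}.\tag{19}$$

This proves (b), where $N\ge d$.

For (a), we add a standard counting argument. Choose $p\le d$ of order $N\log N$ such that $(4p)^N\le2^{p-1}$, and let $t=R/\sqrt p$. If $t<4\sigma\sqrt{2\log2p}$, then $\sigma\gtrapprox R/\sqrt N$, and (19) suffices.

Otherwise, take $f_b(W)=G\max_{i\le p}|W_i-tb_i|$ with $b$ uniform in $\{\pm1\}^p$. Let the oracle return a subgradient of the form $\pm Ge_i$. Given the query, the reply is determined by $i$, $b_i$ and this sign. For a fixed random seed, the algorithm therefore has at most $(4p)^N$ possible outputs.

Each output satisfies $f_b(\hat W)<Gt$ for at most one $b$. Since $F_b\ge f_b\ge0$, we get $\mathbb EF_b(\hat W)\ge Gt/2$. On the other hand, $(tb,0)\in\mathcal B$ and $F_b(tb,0)\le G\sigma\sqrt{2\log2p}\le Gt/4$. The error is at least $Gt/4\gtrapprox GR/\sqrt N$. ∎
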